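\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{tabularx}
\usepackage{tikz}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\NP}{\textnormal{\textsf{NP}}}
\newcommand{\DTGW}{\textnormal{\textsc{DTGW}}}
\newcommand{\threesat}{\textnormal{\textsc{3-SAT}}}
\DeclareMathOperator{\dtgw}{dtgw}
\DeclareMathOperator{\var}{var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Hardness Proof for Dynamic Temporal Graph Warping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The dynamic temporal graph warping distance compares two temporal graphs by optimizing jointly over a vertex mapping and an alignment in time.
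Froese, Jain, Niedermeier, and Renken proved that the associated decision problem is \NP-complete for every metric, with degrees as vertex signatures.
We give a much shorter proof of their theorem.
Our reduction lists the edges of a \textsc{Subgraph Isomorphism} instance one per layer and inserts empty layers, whose unavoidable cost uses up the entire budget.
It needs no auxiliary vertices and no case distinction.
It also confirms their conjecture that the problem remains \NP-hard for warping paths of minimum length.
A second short reduction recovers their refinement for the Sakoe-Chiba band of width one.
\end{abstract}

\section{Introduction}

A temporal graph is a sequence of graphs, called layers, on a common vertex set.
To compare two temporal graphs, one has to decide both which vertices and which layers correspond to each other.
The \emph{dynamic temporal graph warping} (dtgw) distance of Froese, Jain, Niedermeier, and Renken~\cite{FJNR20} is the cost of the best joint choice.
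Either choice can be optimized in polynomial time once the other is fixed.
Their main complexity result states that optimizing both together is \NP-hard~\cite[Theorem~4.1]{FJNR20}.
We show that this follows from a direct counting argument.

\paragraph*{Related Work.}
The dtgw-distance combines dynamic time warping~\cite{SC78} with the vertex-signature-based graph distance of Jouili and Tabbone~\cite{JT09}.
The only earlier hardness proof that we know of is the reduction from \threesat{} by Froese et al.~\cite{FJNR20}.
Much of it serves to force cheap solutions into a prescribed shape.
For a formula with $m$ clauses, separation layers with $22m$ edges each keep the two temporal graphs synchronized, and $22m$ further layers control the mapping of eight auxiliary vertices.
An analysis of three cases then bounds the cost of every clause gadget.

We keep their underlying idea that the vertex mapping encodes a solution while the warping path selects a witness for each constraint.
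Padding one sequence so that it can slide along another is also a known device; compare the quadratic-time lower bounds for dynamic time warping~\cite{ABW15,BK15}.

\paragraph*{Our Contributions.}
We prove the theorem of Froese et al.\ in full (Theorem~\ref{thm:main}) without forcing the warping path into any shape.
To extract a solution, we only use that a warping path visits every layer.
The only external fact in the proof is the \NP-hardness of \textsc{Hamiltonian Cycle}.

The simpler reduction also yields more.
Hardness holds with at most one edge per layer and for warping paths of minimum length (Corollary~\ref{cor:short}); the latter was conjectured by Froese et al.~\cite[Section~5.1]{FJNR20}.
Moreover, trying all vertex mappings is essentially optimal under the Exponential Time Hypothesis (Corollary~\ref{cor:eth}).

Froese et al.\ draw two corollaries from the details of their construction, one on normalized distances and one on warping paths near the diagonal.
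We recover both.
The former follows by padding (Corollary~\ref{cor:norm}).
For the latter we give a separate short reduction (Theorem~\ref{thm:band}), on which the main theorem does not depend.

\paragraph*{Organization.}
Section~\ref{sec:prelim} defines the problem.
Section~\ref{sec:hardness} proves the main theorem and its corollaries, Section~\ref{sec:band} treats warping paths near the diagonal, and Section~\ref{sec:conclusion} closes with an open question.

\section{Preliminaries}\label{sec:prelim}

We follow the notation of Froese et al.~\cite{FJNR20}, specialized to degrees as vertex signatures.
We write $[n]\coloneqq\{1,\ldots,n\}$ and use $\triangle$ for the symmetric difference of sets.

\paragraph*{Temporal Graphs.}
Let $\Gg=(V,E_1,\ldots,E_T)$ and $\Hh=(W,F_1,\ldots,F_U)$ be \emph{temporal graphs}, that is, their \emph{layers} $G_i=(V,E_i)$ and $H_j=(W,F_j)$ are simple undirected graphs.
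We specify a layer by its edge set and call it \emph{empty} if it has no edges.

\paragraph*{Vertex Mapping.}
A \emph{vertex mapping} $M\subseteq V\times W$ is a matching of size $\min(|V|,|W|)$ between $V$ and~$W$.
Fix a metric $d\colon\Q\times\Q\to\Q$.
If $|V|=|W|$, then we view $M$ as a bijection $V\to W$, and the \emph{cost} of a pair of layers is
\[
C(G_i,H_j,M)\coloneqq\sum_{v\in V} d\bigl(\deg_{G_i}(v),\,\deg_{H_j}(M(v))\bigr).
\]
Otherwise, the sum runs over the matched vertices and every unmatched vertex adds a predefined deletion cost.
As usual, the metric and the deletion costs are taken to be computable in polynomial time.
Our reductions have $V=W$, so they involve no deletions.

\paragraph*{Dynamic Temporal Graph Warping.}
A \emph{warping path} $p$ is a sequence of pairs that leads from $(1,1)$ to $(T,U)$ using the steps $(1,0)$, $(0,1)$, and $(1,1)$.
Its \emph{length} is the number of pairs, and it \emph{warps} $G_i$ to $H_j$ if $(i,j)\in p$.
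Every layer of $\Gg$ and of $\Hh$ occurs in some pair of~$p$, so the length is at least $\max(T,U)$.
The \emph{dtgw-distance} is
\[
\dtgw(\Gg,\Hh)\coloneqq\min_{M}\;\min_{p}\sum_{(i,j)\in p}C(G_i,H_j,M),
\]
where $M$ ranges over all vertex mappings and $p$ over all warping paths.
We study the following problem.

\begin{center}
\begin{minipage}{0.95\textwidth}
\textsc{Dynamic Temporal Graph Warping (DTGW)}

\smallskip
\begin{tabularx}{\textwidth}{@{}lX@{}}
\textbf{Input:} & Temporal graphs $\Gg$, $\Hh$ and a budget $c\in\Q$.\\
\textbf{Question:} & Does $\dtgw(\Gg,\Hh)\le c$ hold?
\end{tabularx}
\end{minipage}
\end{center}

\section{Computational Hardness}\label{sec:hardness}

Degrees say little about a graph in general, but they determine a graph that has only one edge.
Thus, two such layers can test whether a vertex mapping sends a given edge to another given edge.
This is all that the reduction needs.

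\begin{theorem}[{Froese et al.~\cite[Theorem~4.1]{FJNR20}}]\label{thm:main}
For every metric, \DTGW{} with degrees as vertex signatures is \NP-complete.
\end{theorem}

\begin{proof}
A vertex mapping and a warping path (which has fewer than $T+U$ pairs) form a certificate whose cost can be computed in polynomial time.
Hence, \DTGW{} is in \NP.

We reduce from \textsc{Subgraph Isomorphism} in the following form: given graphs $(V,E)$ and $(V,F)$, is there a permutation $M$ of~$V$ with $M(e)\in F$ for all $e\in E$?
This is \NP-hard since the case in which $(V,E)$ is a cycle is \textsc{Hamiltonian Cycle}~\cite{GJ79}.
Let $E=\{e_1,\ldots,e_q\}$ and $F=\{f_1,\ldots,f_m\}$, where we may assume $q,m\ge1$.

Both $\Gg$ and $\Hh$ have vertex set~$V$ and consist of $q$ consecutive blocks of layers.
For $k\in[q]$, the $k$th blocks are
\[
\underbrace{\emptyset,\ldots,\emptyset}_{m},\ \{e_k\},\ \underbrace{\emptyset,\ldots,\emptyset}_{m}\quad\text{in }\Gg
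\qquad\text{and}\qquad
\{f_1\},\ldots,\{f_m\}\quad\text{in }\Hh.
\]
Let $\delta\coloneqq d(0,1)>0$.
All degrees are $0$ or $1$, so a pair of layers costs $\delta$ for each vertex whose degree differs from that of its image.
Hence, under any vertex mapping~$M$, warping an empty layer to any layer of~$\Hh$ costs exactly~$2\delta$, and warping $\{e_k\}$ to $\{f_r\}$ costs zero if and only if $M(e_k)=f_r$.

Set $c\coloneqq 2mq\cdot2\delta$, that is, $2\delta$ for each empty layer of~$\Gg$.
The construction takes polynomial time.
We show that $\dtgw(\Gg,\Hh)\le c$ if and only if some permutation maps $E$ into~$F$.

\medskip
``$\Leftarrow$'':
Let $M$ map $E$ into~$F$.
For each $k\in[q]$, take $r$ with $M(e_k)=f_r$, and warp the $2m+1$ layers in block~$k$ of~$\Gg$, in order, to the positions
\[
\min(1,r),\ldots,\min(m,r),\quad r,\quad \max(1,r),\ldots,\max(m,r)
\]
in block~$k$ of~$\Hh$ (see Figure~\ref{fig:block}).
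These positions go from $1$ to $m$ in steps of $0$ or~$1$, so the blocks together form a warping path.
It uses each layer of~$\Gg$ exactly once and pays only for the empty ones.
Its cost is therefore~$c$.

\medskip
``$\Rightarrow$'':
Let $M$ and $p$ have total cost at most~$c$.
Each of the $2mq$ empty layers of~$\Gg$ occurs in~$p$, and these pairs alone cost at least~$c$.
Each layer $\{e_k\}$ occurs in~$p$ as well, so it is warped to some $\{f_r\}$ at cost zero.
Thus, $M(e_k)\in F$ for all $k\in[q]$.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[layer/.style={draw,minimum width=8mm,minimum height=6.5mm,inner sep=1pt}]
\node at (0,1.7) {$\Gg$};
\node at (0,0) {$\Hh$};
\foreach \a in {1,2,3,4,6,7,8,9}
  \node[layer] (g\a) at (1.2*\a,1.7) {$\emptyset$};
\node[layer,fill=gray!20] (g5) at (6,1.7) {$e_k$};
\node[layer] (h1) at (1.2,0) {$f_1$};
\node[layer,fill=gray!20] (h2) at (6,0) {$f_2$};
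\node[layer] (h3) at (9.6,0) {$f_3$};
\node[layer] (h4) at (10.8,0) {$f_4$};
\foreach \a/\b in {1/1,2/2,3/2,4/2,6/2,7/2,8/3,9/4}
  \draw (g\a.south) -- (h\b.north);
\draw[line width=1.8pt] (g5.south) -- (h2.north);
\end{tikzpicture}
\caption{The warping of block~$k$ for $m=4$ and $M(e_k)=f_2$. The bold pair costs zero and each other pair costs~$2\delta$.}
\label{fig:block}
\end{figure}

The path built in direction ``$\Leftarrow$'' has length $T=\max(T,U)$, while direction ``$\Rightarrow$'' applies to every warping path.
This gives the following strengthening.
(All remaining results hold for every metric, with degrees as vertex signatures.)

\begin{corollary}\label{cor:short}
\DTGW{} remains \NP-complete if every layer has at most one edge and only warping paths of length $\max(T,U)$ are allowed.
\end{corollary}

Froese et al.~\cite[Section~7]{FJNR20} ask whether \DTGW{} restricted to paths of length at most $\max(T,U)+\lambda$ is polynomial-time solvable for every constant~$\lambda$.
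Unless $\textsf{P}=\NP$, the answer is negative already for $\lambda=0$.

Next, the reduction preserves the number $n$ of vertices.
Cygan et al.~\cite[Theorem~3 and the remark after it]{CFG17} proved that \textsc{Subgraph Isomorphism} on two $n$-vertex graphs has no $2^{o(n\log n)}$-time algorithm under the Exponential Time Hypothesis (ETH).\footnote{The ETH~\cite{IP01} postulates a constant $\varepsilon>0$ such that \threesat{} on $n$ variables has no $\bigO(2^{\varepsilon n})$-time algorithm.}
This bound carries over.

\begin{corollary}\label{cor:eth}
Under the ETH, no algorithm solves \DTGW{} with $|V|=|W|=n$ in time $2^{o(n\log n)}\cdot\mathrm{poly}(|\Gg|+|\Hh|)$.
\end{corollary}

Running ordinary dynamic time warping for each of the $n!$ vertex mappings matches this bound up to a constant factor in the exponent.

Finally, start from a \textsc{Hamiltonian Cycle} instance, so that $|V|=q$, and add isolated vertices to both graphs until $|V|=4mq$.
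The question is still whether $F$ contains a cycle of length~$q$, and the reduction now gives $c/|V|=\delta$.

\begin{corollary}[{cf.~\cite[Corollary~4.3]{FJNR20}}]\label{cor:norm}
If the dtgw-distance is divided by the number of vertices, then \DTGW{} is \NP-complete for the constant budget $d(0,1)$.
\end{corollary}

\section{Hardness Within a Narrow Band}\label{sec:band}

A warping path lies in the \emph{Sakoe-Chiba band of width one} if all its pairs $(i,j)$ satisfy $|i-j|\le1$.
The paths in Section~\ref{sec:hardness} leave this band, and the lifetimes and the budget there are quadratic in the number of edges.
We now obtain a narrow band and linear size from the same principle: the budget equals a cost that no warping path can avoid.
The three local warpings below are those of Froese et al.~\cite{FJNR20}, but no layers are needed to enforce them.
We also use the standard view of a satisfying assignment as a small hitting set of literals.

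\begin{theorem}[{cf.~\cite[Corollary~4.2]{FJNR20}}]\label{thm:band}
\DTGW{} remains \NP-complete if all layers have maximum degree at most one and only warping paths in the Sakoe-Chiba band of width one are allowed.
Under the ETH, this case has no algorithm with running time $2^{o(|V|+|W|+T+U+c)}\cdot\mathrm{poly}(|\Gg|+|\Hh|)$.
\end{theorem}

\begin{proof}
Membership in \NP{} follows as before.
Consider a \threesat{} formula on the variables $x_1,\ldots,x_n$.
After eliminating unit clauses, every clause is a set of two or three literals.
Add the $n$ trivial clauses $\{x_1,\overline{x_1}\},\ldots,\{x_n,\overline{x_n}\}$, and let $m$ be the resulting number of clauses.

The common vertex set of $\Gg$ and $\Hh$ consists of two vertices $\ell,\ell'$ for each of the $2n$ literals~$\ell$.
Let $e_\ell\coloneqq\{\ell,\ell'\}$, and let $\var(\ell)$ be the variable of~$\ell$, regarded as a positive literal.
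For each clause $K=\{\ell_1,\ell_2,\ell_3\}$ (with $\ell_3=\ell_2$ if $|K|=2$), append a block of five layers to each temporal graph:
\[
\begin{array}{c@{\qquad}ccccc}
\Gg\colon & \emptyset, & \emptyset, & \{e_\ell:\ell\in K\}, & \emptyset, & \emptyset,\\[3pt]
\Hh\colon & \emptyset, & \{e_{\var(\ell_1)}\}, & \{e_{\var(\ell_2)}\}, & \{e_{\var(\ell_3)}\}, & \emptyset.
\end{array}
\]
Let $A_i$ and $B_j$ be the sets of non-isolated vertices of $G_i$ and~$H_j$, so $|A_i|\in\{0,4,6\}$ and $|B_j|\in\{0,2\}$.
Give these layers the nonnegative \emph{charges} $a_i\coloneqq\max(|A_i|-4,0)$ and $b_j\coloneqq|B_j|$.
With $\delta\coloneqq d(0,1)$, every vertex mapping~$M$ satisfies
\begin{equation}\label{eq:charge}
C(G_i,H_j,M)/\delta=|M(A_i)\mathbin{\triangle}B_j|=|A_i|+|B_j|-2\,|M(A_i)\cap B_j|\ \ge\ a_i+b_j,
\end{equation}
since $|M(A_i)\cap B_j|\le 2$ and the intersection is empty when $A_i$ is.
Equality holds if and only if $A_i=\emptyset$ or $|M(A_i)\cap B_j|=2$.

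Set $c\coloneqq\delta\cdot\bigl(\sum_i a_i+\sum_j b_j\bigr)$.
We show that $\dtgw(\Gg,\Hh)\le c$ if and only if the formula is satisfiable, and that in this case a path within the band attains cost~$c$.

\medskip
``$\Leftarrow$'':
Fix a satisfying assignment.
For every false variable~$x$, let $M$ exchange $x$ with $\overline{x}$ and $x'$ with $\overline{x}'$, and let it fix all other vertices.
Then $M(e_\ell)=e_{\var(\ell)}$ for every true literal~$\ell$.
In each clause, choose a true literal~$\ell_r$ and traverse the two blocks as follows (positions are relative to the blocks):
\begin{align*}
r=1\colon&\quad(1,1),\,(2,1),\,(3,2),\,(4,3),\,(5,4),\,(5,5),\\
r=2\colon&\quad(1,1),\,(2,2),\,(3,3),\,(4,4),\,(5,5),\\
r=3\colon&\quad(1,1),\,(1,2),\,(2,3),\,(3,4),\,(4,5),\,(5,5).
\end{align*}
The resulting warping path stays in the band.
It warps the nonempty layer in each block of~$\Gg$ to $\{e_{\var(\ell_r)}\}$, so all its pairs satisfy~\eqref{eq:charge} with equality.
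It uses every nonempty layer exactly once, and empty layers have charge zero.
Its cost is therefore~$c$.

\medskip
``$\Rightarrow$'':
Let $M$ and an arbitrary warping path $p$ have total cost at most~$c$.
Every layer occurs in~$p$ and the charges are nonnegative, so all pairs of~$p$ satisfy~\eqref{eq:charge} with equality.
Thus, for every nonempty layer~$G_i$, the set $M(A_i)$ contains a nonempty $B_j$ and hence one of the vertices $x_1,\ldots,x_n$.
This means that the set of literals
\[
L\coloneqq\bigl\{\ell : M(e_\ell)\cap\{x_1,\ldots,x_n\}\ne\emptyset\bigr\}
\]
meets every clause.
The sets $M(e_\ell)$ are pairwise disjoint, so $|L|\le n$.
As $L$ meets the $n$ trivial clauses, it contains exactly one literal of each variable.
Making these literals true satisfies the formula.

\medskip
For the running time bound, observe that $|V|=|W|=4n$, $T=U=5m$, and $c\le8m\delta$.
An algorithm as in the statement would thus solve \threesat{} in $2^{o(n+m)}$ time.
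By the Sparsification Lemma~\cite{IPZ01}, the ETH excludes such an algorithm.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The hardness of \DTGW{} can be established without controlling the shape of an optimal warping path: it suffices to spend the whole budget on costs that every path incurs.
Our two reductions cover paths of minimum length and paths in a narrow band.
Unless $\textsf{P}=\NP$, no reduction covers both restrictions at once.
Together they imply $|T-U|\le1$ and leave at most $\max(T,U)$ paths, and for each path an optimal vertex mapping is found by solving an assignment problem.

Our main reduction pays for its simplicity with a budget that is large compared to the cost of a wrongly mapped edge.
It therefore says little about approximation, and we leave open how well the dtgw-distance can be approximated in polynomial time.

\end{document}
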